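# Sharp error estimates for the linearization of equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality conditions for mathematical programs with equilibrium constraints (MPECs) and nonunique lower level multipliers rely on replacing the graph of the regular normal cone mapping by its tangent cone. We determine the error of this replacement at distance $r$ from the reference point. Under metric subregularity of the lower level constraints it is $O(r^{3/2})$. For $C^4$ data it is either $O(r^2)$ or asymptotic to $cr^\alpha$ with a rational $\alpha\in[3/2,2)$, and every such $\alpha$ occurs. Under the Mangasarian–Fromovitz condition, the error is quadratic for all third-order terms if and only if the set of multipliers representing a tangent varies continuously with the tangent, away from the zero critical direction. The 2-nondegeneracy condition of Gfrerer and Ye is the case where this set is a singleton. As applications we obtain sharp bounds for the decrease of the objective near a B-stationary point and for the first-order expansion of equilibria.

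## 1 Introduction

The subject of this paper is the *mathematical program with equilibrium constraints*
$$
\text{(MPEC)}\qquad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad 0\in\phi(x,y)+\widehat N_\Gamma(y),\quad G(x,y)\le 0 .
$$
Here $\widehat N_\Gamma$ is the regular normal cone mapping of $\Gamma:=\{y\mid g(y)\le0\}$. The mappings $F$, $\phi$, $G$ from $\mathbb R^n\times\mathbb R^m$ to $\mathbb R$, $\mathbb R^m$, $\mathbb R^p$ are of class $C^2$, and $g:\mathbb R^m\to\mathbb R^q$ is of class $C^3$.

Let $(\bar x,\bar y)$ be feasible and put $\bar y^*:=-\phi(\bar x,\bar y)$. The first-order theory of (MPEC) rests on the tangent cone
$$T:=T_{\operatorname{gph}\widehat N_\Gamma}(\bar y,\bar y^*).$$
By the work of Gfrerer and Outrata [10], Chieu and Hien [4] and Gfrerer and Ye [11], this cone is known explicitly when $g(y)\le0$ satisfies the metric subregularity constraint qualification (MSCQ). See [14] for more general sets. Gfrerer [8] derived optimality conditions from $T$ under an assumption weaker than the constant rank constraint qualification (CRCQ). Gfrerer and Ye [12] did so under a new condition, *2-nondegeneracy*, which makes the multiplier in the representation of a tangent unique.

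We ask how well $T$ approximates the graph, and whether 2-nondegeneracy has a bearing on this. The quantity of interest is the *linearization error*
$$
e(r):=\sup\{\operatorname{dist}(\xi,T)\mid \xi\in\mathcal G,\ \|\xi\|\le r\},\qquad \mathcal G:=\operatorname{gph}\widehat N_\Gamma-(\bar y,\bar y^*). \tag{1}
$$
The definition of the tangent cone gives $e(r)=o(r)$, and the directional differentiability results in [19, 14] have a remainder of the same kind. Under CRCQ, piecewise smoothness of solution mappings [16] leads to a quadratic remainder. Beyond the constant rank case we know of no earlier rate. We prove the following.

- Under MSCQ alone, $e(r)=O(r^{3/2})$ (Theorem 2).
- The error is $O(r^2)$ under a condition we call 2-MSCQ, which follows from 2-nondegeneracy and also from CRCQ. Under the Mangasarian–Fromovitz constraint qualification (MFCQ), it is the weakest condition on first and second derivatives with this property. It is then equivalent to continuity of the multiplier set of a tangent (Theorem 3).
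- For $g$ of class $C^4$, the possible orders of $e$ below two are exactly the rational numbers in $[3/2,2)$. All of them occur for locally convex constraints satisfying MFCQ (Theorems 4 and 5).

The order determines what first-order stationarity says about the objective. Near a KKT point of a smooth nonlinear program, the objective decreases at most quadratically on the feasible set. Near a B-stationary point of (MPEC) it can decrease like $r^{3/2}$, and under the constraint qualifications of [12] no faster (Theorem 6 and Example 2).

Section 2 collects the background and parametrizes the graph and its tangent cone. Section 3 proves the general estimate. Section 4 characterizes the quadratic case, and Section 5 determines the other orders. Section 6 returns to (MPEC).

We use Euclidean norms, and $\mathcal B$ is the closed unit ball. The polar of a cone $K$ is $K^\circ$, and $[z]^\perp$ is the orthogonal complement of a vector $z$. For a convex set $S$ we put $S^+:=\operatorname{span}(S-S)$ and write $N_S$ for its normal cone mapping. The letter $C$ denotes positive constants that may change from line to line.

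## 2 Preliminaries on the normal cone mapping and its tangent cone

For a set $\Omega$ and $\bar z\in\Omega$, the tangent cone $T_\Omega(\bar z)$ consists of the limits of $(z_k-\bar z)/t_k$ with $z_k\in\Omega$ and $t_k\downarrow0$. The regular normal cone is $\widehat N_\Omega(\bar z):=T_\Omega(\bar z)^\circ$. Our general reference is [18].

**Definition 1.** A system $P(z)\in D$ satisfies *MSCQ* at a solution $\bar z$ if $\operatorname{dist}(z,P^{-1}(D))\le C\operatorname{dist}(P(z),D)$ for all $z$ near $\bar z$.

For smooth $P$ and closed convex $D$, MSCQ holds if
$$\nabla P(\bar z)^Tw^*=0,\ w^*\in N_D(P(\bar z))\ \Longrightarrow\ w^*=0, \tag{2}$$
see [18, Example 9.44]. For $g(y)\le0$ this condition is MFCQ. We also use Hoffman's lemma [13]: the distance to the solution set of a consistent linear system is at most a constant times the residual, and the constant depends only on the matrix.

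Deleting inactive constraints does not change $\Gamma$ near $\bar y$. The following is therefore our standing assumption.

**Assumption 1.** We have $g(\bar y)=0$ and $\bar y^*\in\widehat N_\Gamma(\bar y)$, and $g(y)\in\mathbb R^q_-$ satisfies MSCQ at $\bar y$.

Put
$$A:=\nabla g(\bar y),\qquad Q(\lambda):=\nabla^2(\lambda^Tg)(\bar y),\qquad H(v):=\big(\tfrac12v^T\nabla^2g_i(\bar y)v\big)_{i=1}^q .$$
The critical cone, the multiplier set and the directional multiplier set are
$$K:=\{v\mid Av\le0\}\cap[\bar y^*]^\perp,\quad \Lambda:=\{\lambda\ge0\mid A^T\lambda=\bar y^*\},\quad \Lambda(v):=\operatorname*{arg\,max}_{\lambda\in\Lambda}\lambda^TH(v).$$
We call $\lambda$ a *multiplier for* $(y,y^*)$ if $y^*=\nabla g(y)^T\lambda$ and $g(y)\in N_{\mathbb R^q_+}(\lambda)$.

**Theorem 1** ([11, Theorems 3 and 4], [9, Proposition 4.3]). *There is $\kappa>0$ with the following properties.*

*(i) For $y\in\Gamma$ near $\bar y$, we have $y^*\in\widehat N_\Gamma(y)$ if and only if $(y,y^*)$ has a multiplier. The multiplier can be chosen with $\|\lambda\|\le\kappa\|y^*\|$.*

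*(ii) We have $\Lambda(v)\ne\emptyset$ for all $v\in K$, and*
$$T=\{(v,Q(\lambda)v+z^*)\mid v\in K,\ \lambda\in\Lambda(v),\ z^*\in N_K(v)\}. \tag{3}$$
*The right-hand side does not change if we also require $\|\lambda\|\le\kappa\|\bar y^*\|$.*

The *multiplier set of a tangent* $(v,v^*)\in T$ is the nonempty convex polyhedron
$$\mathcal M(v,v^*):=\{\lambda\in\Lambda(v)\mid v^*-Q(\lambda)v\in N_K(v)\}.$$

Let $\mathcal E$ be the finite set of extreme points of $\Lambda$, and put $h(v):=\max_{\mu\in\mathcal E}\mu^TH(v)$. For $v\in K$ this is also the maximum over $\Lambda$, and the Clarke subdifferential is $\partial h(v)=\operatorname{conv}\{Q(\mu)v\mid\mu\in\mathcal E\cap\Lambda(v)\}$. Hence
$$v\in K,\quad v^*\in\partial h(v)+N_K(v)\quad\Longrightarrow\quad(v,v^*)\in T. \tag{4}$$

We now fix some constants. Let $R\ge\kappa(\|\bar y^*\|+1)$ satisfy $\mathcal E\subseteq R\mathcal B$. Let $U$ be a closed ball around $\bar y$ on which Theorem 1(i) holds. Let $L>0$ bound $\|\nabla^2(\lambda^Tg)(y)\|$ for $y\in U$ and $\|\lambda\|\le R$. Finally, choose $\tau>0$ such that $2\tau L\le1$ and $2\tau(\|\bar y^*\|+1)$ is at most the radius of $U$.

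For $y,y'\in U$ and $\lambda,\lambda'\in R\mathcal B$, Taylor's formula at $y$ and at $y'$ gives
$$\langle\nabla g(y')^T\lambda'-\nabla g(y)^T\lambda,\,y'-y\rangle\ge\langle\lambda'-\lambda,\,g(y')-g(y)\rangle-L\|y'-y\|^2. \tag{5}$$

The next lemma is the Minty parametrization known from the theory of prox-regularity [15]. We prove the form we need. Let $\pi(v,v^*):=v+\tau v^*$.

**Lemma 1.** *(i) The mapping $\pi$ is a bijection from a neighborhood of $0$ in $\mathcal G$ onto a neighborhood of $0$ in $\mathbb R^m$, with a Lipschitz inverse $\Phi=(d,d^*)$. For small $u$, the point $\bar y+d(u)$ is the unique nearest point of $\Gamma$ to $\bar y+\tau\bar y^*+u$.*

*(ii) The mapping $\pi:T\to\mathbb R^m$ is a bijection with a Lipschitz, positively homogeneous inverse $\Phi_0$, and $\Phi(tu)/t\to\Phi_0(u)$ as $t\downarrow0$.*

*(iii) For small $u$ we have $\|\Phi(u)-\Phi_0(u)\|\le C\,e(C\|u\|)$.*

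*Proof.* Let $\mathcal G_0$ be the part of $\mathcal G$ coming from pairs $(y,y^*)$ with $y\in U$ and $\|y^*\|\le\|\bar y^*\|+1$. By (5) and the monotonicity of $N_{\mathbb R^q_+}$, any two points $\xi_j=(v_j,v_j^*)$ of $\mathcal G_0$ satisfy
$$\langle v_1^*-v_2^*,v_1-v_2\rangle\ge-L\|v_1-v_2\|^2.$$
The same holds for two points of $T$. To see this, use (3) with multipliers in $R\mathcal B$, inequality (5) for $H$ in place of $g$, and the monotonicity of $N_\Lambda$ and $N_K$. In both cases $\langle\pi\xi_1-\pi\xi_2,v_1-v_2\rangle\ge\frac12\|v_1-v_2\|^2$, and so
$$\|\xi_1-\xi_2\|\le(2+3/\tau)\|\pi\xi_1-\pi\xi_2\|. \tag{6}$$

Let $\|u\|\le\tau$, and let $y$ be a nearest point of $\Gamma$ to $z:=\bar y+\tau\bar y^*+u$. Then $\|z-y\|\le\|z-\bar y\|\le\tau(\|\bar y^*\|+1)$ and $y^*:=(z-y)/\tau\in\widehat N_\Gamma(y)$. Thus $\xi:=(y-\bar y,y^*-\bar y^*)$ lies in $\mathcal G_0$ and $\pi\xi=u$. Together with (6) this proves (i).

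The quotients $\Phi(tu)/t$ are bounded. Their cluster points lie in $T$ and are mapped to $u$ by $\pi$. Hence (ii) also follows from (6).

For (iii), let $\xi\in T$ be nearest to $\Phi(u)$. Then
$$\|\Phi_0(u)-\xi\|=\|\Phi_0(\pi\Phi(u))-\Phi_0(\pi\xi)\|\le C\|\Phi(u)-\xi\|\le C\,e(\|\Phi(u)\|),$$
and the triangle inequality gives the claim. ∎

By (iii), $\operatorname{dist}(\xi,\mathcal G)\le C\,e(C\|\xi\|)$ for small $\xi\in T$. Every bound for the one-sided error (1) is therefore a two-sided approximation result.

## 3 An error estimate under metric subregularity

For $v\in K$ and $\lambda\in\Lambda$ we measure the violation of $\lambda\in\Lambda(v)$ by a residual and a gap,
$$\rho(v,\lambda):=\operatorname{dist}(H(v),N_\Lambda(\lambda)),\qquad \Delta(v,\lambda):=h(v)-\lambda^TH(v)\ge0 .$$
Each vanishes exactly when $\lambda\in\Lambda(v)$. For $\mu\in\mathcal E$ and $\zeta\in N_\Lambda(\lambda)$ we have $(\mu-\lambda)^TH(v)\le(\mu-\lambda)^T(H(v)-\zeta)$. Hence
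$$\Delta(v,\lambda)\le(R+\|\lambda\|)\,\rho(v,\lambda). \tag{7}$$

We first show that, up to a quadratic error, every point of the graph has a representation of the form (3) with a cubic residual.

**Lemma 2.** *Let $\xi=(y-\bar y,y^*-\bar y^*)\in\mathcal G$ with $r:=\|\xi\|$ sufficiently small, and let $\lambda\in R\mathcal B$ be a multiplier for $(y,y^*)$. Then there are $v\in K$, $z^*\in N_K(v)$ and $\hat\lambda\in\Lambda$ such that*
$$\|\hat\lambda-\lambda\|\le Cr,\qquad \|\xi-(v,Q(\hat\lambda)v+z^*)\|\le Cr^2,\qquad \rho(v,\hat\lambda)\le C\|v\|^3,$$
*where $C$ is independent of $\xi$ and $\lambda$.*

*Proof.* Put $d:=y-\bar y$ and $I:=\{i\mid\lambda_i>0\}$. We have
$$g(y)=Ad+H(d)+O(\|d\|^3),\qquad y^*=A^T\lambda+Q(\lambda)d+O(\|d\|^2). \tag{8}$$
Hence $z^*:=A^T\lambda-\bar y^*=O(r)$. The subsets of $\{\nabla g_i(\bar y)\}$ generate finitely many cones, and these are closed. For small $r$, the cone belonging to $I$ must therefore contain $\bar y^*$. Hoffman's lemma yields $\hat\lambda\in\Lambda$, supported in $I$, with $\|\hat\lambda-\lambda\|\le Cr$.

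Since $g(y)\le0$ and $g_i(y)=0$ for $i\in I$, a second application of Hoffman's lemma gives $v$ with
$$Av\le0,\qquad (Av)_i=0\ \ (i\in I),\qquad\|v-d\|\le C\|d\|^2 .$$
In particular $\|d\|\le2\|v\|$ for small $r$. From $\langle\bar y^*,v\rangle=\hat\lambda^TAv=0$ we get $v\in K$. For $w\in K$ we have $\langle z^*,w\rangle=\lambda^TAw\le0$, with equality for $w=v$. Thus $z^*\in N_K(v)$, and the second estimate follows from (8).

Finally,
$$g(y)-Ad\in N_{\mathbb R^q_+}(\hat\lambda)+\operatorname{Range}A=N_\Lambda(\hat\lambda).$$
By (8), this vector differs from $H(v)$ by $O(\|d\|^3)=O(\|v\|^3)$. ∎

The gap is removed by an argument in the spirit of Brøndsted and Rockafellar [3].

**Lemma 3.** *For $v\in K$, $z^*\in N_K(v)$ and $\lambda\in\Lambda$,*
$$\operatorname{dist}\big((v,Q(\lambda)v+z^*),T\big)\le(2+\|Q(\lambda)\|)\sqrt{2\Delta(v,\lambda)} .$$

*Proof.* The function
$$f(w):=h(w)-\lambda^TH(w)-\langle z^*,w\rangle \tag{9}$$
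is nonnegative on $K$, and $f(v)=\Delta(v,\lambda)$. So $f+\frac12\|\cdot-v\|^2$ has a minimizer $w$ over $K$, and $\|w-v\|\le\sqrt{2\Delta(v,\lambda)}$. The optimality condition at $w$ and (4) give
$$(w,\ Q(\lambda)w+z^*+v-w)\in T.$$
This point is within the claimed distance. ∎

**Theorem 2.** *Under Assumption 1 we have $e(r)=O(r^{3/2})$.*

*Proof.* In Lemma 2 the multipliers $\hat\lambda$ are bounded and $\|v\|=O(r)$. By (7), $\Delta(v,\hat\lambda)=O(r^3)$. Now apply Lemma 3. ∎

## 4 Constraint qualifications for a quadratic error

The square root in Lemma 3 can be avoided if the relations defining $T$ have an error bound of their own. We introduce this condition, relate it to 2-nondegeneracy, and then prove that it is also necessary.

### 4.1 2-MSCQ and 2-nondegeneracy

For a face $\mathcal F$ of $K$ and $\lambda\in\Lambda$ consider the closed cone
$$Z(\mathcal F,\lambda):=\{w\in\mathcal F\mid H(w)\in N_\Lambda(\lambda)\}=\{w\in\mathcal F\mid\lambda\in\Lambda(w)\}. \tag{10}$$
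Only finitely many different systems occur here, because $N_\Lambda$ takes finitely many values.

**Definition 2.** Let $\bar v\in K$.

(i) ([12]) The mapping $g$ is *2-nondegenerate in direction* $\bar v$ if $\mu\in\Lambda(\bar v)^+$ and $Q(\mu)\bar v\in N_K(\bar v)^+$ imply $\mu=0$.

(ii) We say that *2-MSCQ holds in direction* $\bar v$ if for every $\lambda\in\Lambda(\bar v)$ and every face $\mathcal F$ of $K$ containing $\bar v$ there is $C$ such that
$$\operatorname{dist}(v,Z(\mathcal F,\lambda))\le C\rho(v,\lambda)\qquad\text{for all }v\in\mathcal F\text{ near }\bar v .$$

Thus 2-MSCQ asks for MSCQ at $\bar v$ for those systems (10) that $\bar v$ solves. Both conditions involve only $A$, $H$ and $\bar y^*$, and they make sense without Assumption 1.

The next proposition shows that 2-nondegeneracy is the form of 2-MSCQ that survives the addition of a variable. The implication (i)⇒(ii) is due to Gfrerer and Ye [12, Section 5.1], and the first part of the proof follows their use of criterion (2).

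**Proposition 1.** *For $\bar v\in K$ the following are equivalent, and they imply 2-MSCQ in direction $\bar v$.*

*(i) The mapping $g$ is 2-nondegenerate in direction $\bar v$.*

*(ii) The set $\mathcal M(\bar v,v^*)$ is a singleton whenever $(\bar v,v^*)\in T$.*

*(iii) For every $\beta\in\mathbb R^q$, the mapping $g^\beta(y,s):=g(y)+s^2\beta$ satisfies 2-MSCQ in direction $(\bar v,0)$ at the reference pair $((\bar y,0),(\bar y^*,0))$.*

*Proof.* We first deduce 2-MSCQ from (i) by checking (2) for the system $(w,H(w))\in\mathcal F\times N_\Lambda(\lambda)$ at $\bar v$. Suppose that
$$\zeta+Q(\mu)\bar v=0,\qquad \zeta\in N_{\mathcal F}(\bar v),\qquad\mu\in T_\Lambda(\lambda)\cap[H(\bar v)]^\perp .$$
Then $\lambda+t\mu\in\Lambda(\bar v)$ for small $t>0$, so $\mu\in\Lambda(\bar v)^+$. Write $\mathcal F=K\cap[z^*]^\perp$ with $z^*\in N_K(\bar v)$. Then $\zeta\in N_K(\bar v)+\mathbb Rz^*\subseteq N_K(\bar v)^+$. By (i), $\mu=0$, and hence $\zeta=0$.

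(i)⇒(iii). The mapping $g^\beta$ has critical cone $K\times\mathbb R$ and multiplier set $\Lambda$. It is 2-nondegenerate in direction $(\bar v,0)$, so the preceding argument applies to it.

(iii)⇒(ii). Suppose that $v^*=Q(\lambda^j)\bar v+z_j^*$ with $\lambda^j\in\Lambda(\bar v)$ and $z_j^*\in N_K(\bar v)$ for $j=0,1$, and that $\beta:=\lambda^1-\lambda^0\ne0$. Put $\mathcal F:=K\cap[z_0^*]^\perp$. Since $\beta^TH(\bar v)=0$ and $Q(\beta)\bar v=z_0^*-z_1^*$, every $w\in\mathcal F$ satisfies
$$\beta^TH(w)=\langle z_0^*-z_1^*,w\rangle+\beta^TH(w-\bar v)\ge-C\|w-\bar v\|^2 .$$
Let $Z$ be the set (10) for $g^\beta$, the face $\mathcal F\times\mathbb R$ and the multiplier $\lambda^0$. If $(w,s)\in Z$, then $\beta^T(H(w)+s^2\beta)\le0$, and so $|s|\le C\|w-\bar v\|$. It follows that $\operatorname{dist}((\bar v,t),Z)\ge|t|/(1+C)$ for all $t$. The residual at $(\bar v,t)$ is at most $t^2\|\beta\|$, which contradicts (iii).

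(ii)⇒(i). Let $\mu\in\Lambda(\bar v)^+$ and $Q(\mu)\bar v\in N_K(\bar v)^+$. After a positive scaling we can write $\mu=\lambda^1-\lambda^0$ and $Q(\mu)\bar v=z_0^*-z_1^*$ with $\lambda^j\in\Lambda(\bar v)$ and $z_j^*\in N_K(\bar v)$. Both $\lambda^j$ belong to $\mathcal M(\bar v,Q(\lambda^0)\bar v+z_0^*)$, so $\mu=0$. ∎

**Remark 1.** If $\Lambda(\cdot)$ is constant on $K$ near $\bar v$, then 2-MSCQ holds trivially in direction $\bar v$. This is the situation of [8, Proposition 3], and it covers CRCQ. Indeed, let $v\in K$ and $J:=\{i\mid(Av)_i=0\}$. Under CRCQ, the constant rank theorem gives a $C^2$ curve through $\bar y$ with velocity $v$ on which $g_i=0$ for $i\in J$. Hence $(Aw+H(v))_i=0$ for some $w$ and all $i\in J$. Every $\lambda\in\Lambda$ is supported in $J$, so $\lambda^TH(v)=-\langle\bar y^*,w\rangle$ and $\Lambda(v)=\Lambda$.

### 4.2 A necessary and sufficient condition

We call $\mathcal M$ *inner semicontinuous* at $\xi\in T$ if $\operatorname{dist}(\lambda,\mathcal M(\xi_k))\to0$ for all $\lambda\in\mathcal M(\xi)$ and all sequences $\xi_k\to\xi$ in $T$. The graph of $\mathcal M$ is closed. Under MFCQ the set $\Lambda$ is compact, and inner semicontinuity is then the same as continuity.

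A *realization* is a $C^3$ mapping $\tilde g$ that satisfies MSCQ at $\bar y$ and has the same value and the same first and second derivatives there as $g$. All realizations share $K$, $\Lambda$, $T$ and $\mathcal M$.

**Theorem 3.** *Consider the following statements.*

*(a) The mapping $\mathcal M$ is inner semicontinuous at every $(v,v^*)\in T$ with $v\ne0$.*

*(b) 2-MSCQ holds in every direction $0\ne v\in K$.*

*(c) The linearization error of every realization is $O(r^2)$.*

*(d) The linearization error of every polynomial realization of degree at most three is $O(r^2)$.*

*Under Assumption 1 we have (a)⇒(b)⇒(c)⇒(d). If MFCQ holds at $\bar y$, all four statements are equivalent.*

*Proof.* The implication (c)⇒(d) is trivial.

**Step 1: (a)⇒(b).** Let $0\ne\bar v\in\mathcal F=K\cap[z^*]^\perp$ with $z^*\in K^\circ$, let $\lambda\in\Lambda(\bar v)$, and put $Z:=Z(\mathcal F,\lambda)$. Suppose there are $v_k\to\bar v$ in $\mathcal F$ with
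$$\delta_k:=\operatorname{dist}(v_k,Z)>k\rho(v_k,\lambda).$$
We argue as in Ekeland's principle [6]. With $f\ge0$ from (9), let $w_k$ minimize $f+k^{-1/2}\|\cdot-v_k\|$ over $K$. By (7),
$$\|w_k-v_k\|\le k^{1/2}f(v_k)\le Ck^{-1/2}\delta_k .$$
Thus $w_k\to\bar v$, and $w_k\notin Z$ for large $k$.

The optimality condition and (4) give $w_k^*$ with $(w_k,w_k^*)\in T$ and $\|w_k^*-Q(\lambda)w_k-z^*\|\le k^{-1/2}$. These tangents converge to $(\bar v,Q(\lambda)\bar v+z^*)$, whose multiplier set contains $\lambda$. By (a) there are $\lambda_k\in\mathcal M(w_k,w_k^*)$ with $\lambda_k\to\lambda$. Then
$$\lambda_k\in\Lambda(w_k),\qquad N_K(w_k)\ni w_k^*-Q(\lambda_k)w_k\to z^* .$$
The sets $\Lambda(w_k)$ and $N_K(w_k)$ belong to a finite family of closed sets. Hence $\lambda\in\Lambda(w_k)$ and $z^*\in N_K(w_k)$ for large $k$. This means $w_k\in Z$, a contradiction.

**Step 2: (b)⇒(c).** Condition (b) is the same for all realizations, so it suffices to treat $g$. We claim that a single constant $C$ satisfies
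$$\|v\|\operatorname{dist}(v,Z(\mathcal F,\lambda))\le C\rho(v,\lambda) \tag{11}$$
for all faces $\mathcal F$, all $\lambda\in\Lambda$ and all $v\in\mathcal F$. Since there are finitely many systems (10), we may fix $\mathcal F$ and $\lambda$. By homogeneity we may take $\|v\|=1$, and then the left-hand side is at most one. If no constant works, there are unit vectors $v_k\to\bar v$ in $\mathcal F$ violating (11) with $C=k$. Then $\rho(v_k,\lambda)\to0$, so $\lambda\in\Lambda(\bar v)$. This contradicts 2-MSCQ in direction $\bar v$.

Now take $v$, $z^*$ and $\hat\lambda$ from Lemma 2, and let $\mathcal F:=K\cap[z^*]^\perp$. By (11) there is $w\in Z(\mathcal F,\hat\lambda)$ with $\|w-v\|\le C\|v\|^2$, where we take $w=0$ if $v=0$. The point $(w,Q(\hat\lambda)w+z^*)$ lies in $T$, and its distance to $\xi$ is $O(r^2)$.

**Step 3: a cubic realization.** In the remaining steps we assume MFCQ and (d), and prove (a). Suppose that inner semicontinuity fails at $\bar\xi=(\bar v,\bar v^*)$ with $\bar v\ne0$. By scaling we may take $\|\bar v\|=1$. There are $\bar\lambda\in\mathcal M(\bar\xi)$, $\delta>0$ and $\xi_k=(v_k,v_k^*)\to\bar\xi$ in $T$ with $\operatorname{dist}(\bar\lambda,\mathcal M(\xi_k))\ge2\delta$. Separate $\bar\lambda$ from $\mathcal M(\xi_k)$ by unit vectors, and pass to a subsequence along which these converge to some $b$. Since $\Lambda$ is bounded, for large $k$ we have
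$$b^T\lambda\le b^T\bar\lambda-\delta\qquad\text{for all }\lambda\in\mathcal M(\xi_k). \tag{12}$$

For a parameter $\omega>0$ define
$$\tilde g(\bar y+d):=Ad+H(d)+\omega\langle\bar v,d\rangle^3\,b .$$
This mapping satisfies MFCQ, so it is a realization. From now on $R$, $U$, $\tau$, $\pi$, $\Phi$ and $\Phi_0$ refer to $\tilde g$. Put
$$V(u):=\min_{\tilde g(\bar y+d)\le0}\Big\{\frac{\|d-u\|^2}{2\tau}-\langle\bar y^*,d\rangle\Big\},\qquad V_0(u):=\min_{v\in K}\Big\{\frac{\|v-u\|^2}{2\tau}+h(v)\Big\}.$$
For small $u$ the first minimum is attained at $d(u)$, by Lemma 1(i). The second objective is coercive, and by (4) its minimizer is the first component of $\Phi_0(u)$.

Testing the problem at $u'$ with $d(u)$ gives
$$V(u')\le V(u)+\langle d^*(u),u'-u\rangle+\|u'-u\|^2/(2\tau).$$
Interchanging $u$ and $u'$ shows that $\nabla V=d^*$. In the same way, $\nabla V_0$ is the second component of $\Phi_0$. Define
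$$W_t(u):=t^{-3}\big(V(tu)-t^2V_0(u)\big).$$
Then $\nabla W_t(u)=t^{-2}(\nabla V(tu)-\nabla V_0(tu))$. By (d) and Lemma 1(iii), this gradient is bounded on any fixed ball, uniformly for small $t$. With $\bar u:=\pi\bar\xi$ and $u_k:=\pi\xi_k$ we obtain
$$W_t(\bar u)\le W_t(u_k)+C_\omega\|u_k-\bar u\| \tag{13}$$
for small $t$, where $C_\omega$ is independent of $k$ and $t$. We estimate both sides by Lagrangian bounds, as is customary for value functions [2].

**Step 4: a lower bound at $\bar u$.** The vector $\bar z^*:=\bar v^*-Q(\bar\lambda)\bar v$ lies in $N_K(\bar v)\subseteq K^\circ=A^T\mathbb R^q_++\mathbb R\bar y^*$. Hence $\bar z^*=A^T\nu$ for some $\nu\in\mathbb R^q_++\mathbb R\bar\lambda$, which we choose independently of $\omega$. For small $t$ we have $\bar\lambda+t\nu\ge0$.

Let $d:=d(t\bar u)=t\bar v+o(t)$. Adding the nonpositive term $(\bar\lambda+t\nu)^T\tilde g(\bar y+d)$ to the objective gives
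$$V(t\bar u)\ge\Big[\frac{\|d-t\bar u\|^2}{2\tau}+t\langle\bar z^*,d\rangle+\bar\lambda^TH(d)\Big]+t^3\big(\nu^TH(\bar v)+\omega b^T\bar\lambda\big)+o(t^3).$$
The bracket is a convex function of $d$, because $\bar\lambda\in\operatorname{conv}\mathcal E\subseteq R\mathcal B$. Its gradient vanishes at $t\bar v$, and its value there is $t^2V_0(\bar u)$. Therefore
$$\liminf_{t\downarrow0}W_t(\bar u)\ge\nu^TH(\bar v)+\omega b^T\bar\lambda . \tag{14}$$

**Step 5: an upper bound at $u_k$.** Fix $k$, and let $\lambda_t\in R\mathcal B$ be a multiplier for $(\bar y,\bar y^*)+\Phi(tu_k)$. Since $\Phi(tu_k)/t\to\xi_k$, rescaling the estimates of Lemma 2 and using (7) shows that all cluster points of $\lambda_t$ as $t\downarrow0$ lie in $\mathcal M(\xi_k)$.

The function
$$d\mapsto\frac{\|d-tu_k\|^2}{2\tau}-\langle\bar y^*,d\rangle+\lambda_t^T\tilde g(\bar y+d)$$
is convex on $U-\bar y$. At $d(tu_k)$ its gradient vanishes and its value is $V(tu_k)$. We compare with its value at $tv_k$, using $\lambda_t^TAv_k\le0$ and $\langle\bar y^*,v_k\rangle=0$. This gives
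$$V(tu_k)\le t^2V_0(u_k)+t^2\operatorname{dist}(\lambda_t,\Lambda)\|H(v_k)\|+t^3\omega\langle\bar v,v_k\rangle^3b^T\lambda_t .$$
By Hoffman's lemma and (8),
$$\operatorname{dist}(\lambda_t,\Lambda)\le\gamma\|A^T\lambda_t-\bar y^*\|=\gamma t\|v_k^*-Q(\lambda_t)v_k\|+o(t),$$
where $\gamma$ depends only on $A$. Let $M$ be the supremum of $\gamma\|H(v_k)\|\,\|v_k^*-Q(\lambda)v_k\|$ over all $k$ and all $\lambda\in\Lambda$. It is finite and independent of $\omega$. For large $k$ we have $\langle\bar v,v_k\rangle>0$, and (12) yields
$$\limsup_{t\downarrow0}W_t(u_k)\le M+\omega\langle\bar v,v_k\rangle^3(b^T\bar\lambda-\delta). \tag{15}$$

Insert (14) and (15) into (13), and let $k\to\infty$. We obtain $\omega\delta\le M-\nu^TH(\bar v)$, which is false for large $\omega$. This proves (a). ∎

By Proposition 1, the 2-nondegeneracy assumption of [12] guarantees a quadratic error. The next example shows that Theorem 3 covers more than 2-nondegeneracy and CRCQ together.

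**Example 1.** We add a third constraint to the lower level of [12, Example 1]:
$$g(y):=\big(y_3+\tfrac12y_1^2,\ \ y_3+\tfrac12y_2^2,\ \ y_3+\tfrac12y_1y_2\big),\qquad\bar y=0,\quad\bar y^*=(0,0,1).$$
Then $K=\mathbb R^2\times\{0\}$ and $\Lambda$ is the unit simplex. For $(v,v^*)\in T$ with $v\ne0$, and with $\theta:=v_1^*/v_1\in[0,1]$ in the last two cases, we find
$$\mathcal M(v,v^*)=\begin{cases}\{(1,0,0)\}&\text{if }|v_1|>|v_2|,\\ \{(0,1,0)\}&\text{if }|v_1|<|v_2|,\\ \{(\theta,1-\theta,0)\}&\text{if }v_1=-v_2,\\ \{\lambda\in\Lambda\mid\lambda_1+\frac12\lambda_3=\theta\}&\text{if }v_1=v_2.\end{cases}$$
The segment in the last line varies continuously and shrinks to $(1,0,0)$ at $\theta=1$ and to $(0,1,0)$ at $\theta=0$. Limits of tangents from the first two cases have $\theta=1$ and $\theta=0$, respectively. So (a) holds, and every realization has a quadratic error. However, $g$ is not 2-nondegenerate in direction $(1,1,0)$, and $\Lambda(\cdot)$ is not constant near that direction.

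**Remark 2.** MFCQ cannot be dropped from the equivalence. If $\bar y^*=0$, we can take $\lambda=O(r)$ in Lemma 2. Moreover $\Lambda$ is a cone, so $0\in\Lambda(v)$ for all $v\in K$. Hence (c) always holds in this case. But $g(y):=(y_2,-y_2-y_1^2)$ on $\mathbb R^3$ satisfies MSCQ at $0$ and violates 2-MSCQ in direction $(0,0,1)$. Indeed, for $\lambda=(1,1)$ and $v\in K$ we have $\operatorname{dist}(v,Z(K,\lambda))=|v_1|$ and $\rho(v,\lambda)=v_1^2/\sqrt2$.

## 5 Computing the possible orders of the error

We use two standard facts, see [5]. Sets and functions defined by first-order formulas with polynomial data are semialgebraic. A semialgebraic function on $(0,\varepsilon)$ either vanishes near $0$ or equals $cr^\alpha+o(r^\alpha)$ with $c\ne0$ and $\alpha\in\mathbb Q$. In the next theorem $g$ itself need not be semialgebraic or analytic.

**Theorem 4.** *Let Assumption 1 hold and let $g$ be of class $C^4$. Then either $e(r)=O(r^2)$, or*
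$$e(r)=cr^\alpha+o(r^\alpha)\qquad\text{with }c>0,\quad\alpha\in\mathbb Q\cap[3/2,2).$$
*Which case occurs, and the values of $c$ and $\alpha$, depend only on $\bar y^*$ and the derivatives of $g$ at $\bar y$ up to order three.*

*Proof.* Let $\hat g$ be the Taylor polynomial of degree three at $\bar y$. It need not satisfy MSCQ, so we work with its approximate KKT points. Choose $C_0$ such that for small $d$
$$\|(g-\hat g)(\bar y+d)\|\le C_0\|d\|^4,\qquad R\,\|\nabla(g-\hat g)(\bar y+d)\|\le C_0\|d\|^3.$$
Let $\mathcal A$ be the set of pairs $(d,d^*)$ for which some $\lambda\in\mathbb R^q_+\cap R\mathcal B$ satisfies
$$\|\bar y^*+d^*-\nabla\hat g(\bar y+d)^T\lambda\|\le C_0\|d\|^3,\qquad\operatorname{dist}\big(\hat g(\bar y+d),N_{\mathbb R^q_+}(\lambda)\big)\le C_0\|d\|^4 .$$
This set is semialgebraic and contains all small elements of $\mathcal G$.

Conversely, let $\xi=(d,d^*)\in\mathcal A$ be small, and put $\xi_1=(d_1,d_1^*):=\Phi(\pi\xi)\in\mathcal G$. Then $d_1^*-d^*=-(d_1-d)/\tau$. Apply (5) at $\bar y+d$ and $\bar y+d_1$, with $\lambda$ as above and a multiplier in $R\mathcal B$ for the second point. The monotonicity of $N_{\mathbb R^q_+}$ gives
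$$\frac1{2\tau}\|d_1-d\|^2\le2C_0\|d\|^3\|d_1-d\|+4RC_0\|d\|^4 .$$
Hence $\|\xi_1-\xi\|\le C\|d\|^2$.

Define $\hat e$ by (1) with $\mathcal A$ in place of $\mathcal G$. For small $r$ we have shown that
$$\hat e(r-Cr^2)-Cr^2\le e(r)\le\hat e(r).$$
By (3) the cone $T$ is semialgebraic, and so is $\hat e$. If $\hat e(r)=O(r^2)$, we are in the first case. Otherwise $\hat e(r)=cr^\alpha+o(r^\alpha)$ with $c>0$ and a rational $\alpha<2$, and $e$ has the same expansion. Theorem 2 gives $\alpha\ge3/2$.

For two mappings with the same $\hat g$ we may use common constants $R$ and $C_0$, and hence the same $\hat e$. ∎

**Theorem 5.** *Let $\alpha\in\mathbb Q\cap[3/2,2)$. There are polynomials $g_i$ of degree at most three, convex near $\bar y=0$ and satisfying MFCQ there, and a normal $\bar y^*$, such that $e(r)=cr^\alpha+o(r^\alpha)$ with $c>0$.*

*Proof.* Choose integers $0\le a<l$ with $a/l=2-1/(\alpha-1)$, that is,
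$$\alpha=1+\frac{l}{2l-a}.$$
Write $y=(s,w,\eta)\in\mathbb R^{l+1}\times\mathbb R\times\mathbb R$ with $s=(s_0,\dots,s_l)$. Put
$$\chi_0:=0,\qquad\chi_j:=s_j^2-s_{j-1}s_{j+1}\ \ (0<j<l),\qquad\chi_l:=s_l^2,\qquad\chi_{l+1}:=s_0^2s_a-w^2,$$
and
$$g_j(y):=\eta+2(\|s\|^2+w^2)+\chi_j\quad(0\le j\le l+1),\qquad\bar y^*:=(0,0,1). \tag{16}$$
The Hessians with respect to $(s,w)$ are positive definite at $0$, so the $g_j$ are convex near $0$. All gradients at $0$ equal $\bar y^*$. Thus MFCQ holds, $K=\{\eta=0\}$, and $\Lambda$ is the unit simplex. By Theorem 4 it suffices to bound $e(r)$ above and below by positive multiples of $r^\alpha$.

**Step 1: the lower bound.** For a pair $\xi=((s,w,\eta),(s^*,w^*,\eta^*))$ put $\psi(\xi):=w^*-4w$. If $\lambda\in\Lambda(v)$ and $\lambda_{l+1}>0$, then $H_{l+1}(v)\ge H_0(v)$, which forces the $w$-component of $v$ to vanish. By (3), $\psi=0$ on $T$.

For small $\theta>0$ let
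$$t:=2\theta^{2l-a},\qquad s_j:=t\theta^j,\qquad w:=t\theta^l,\qquad\eta:=-2\|s\|^2-3w^2 .$$
Then $\chi_j=0$ for $j<l$, and $\chi_l=\chi_{l+1}=w^2$. So $y\in\Gamma$ and the last constraint is active. The point $\xi_\theta:=(y,\nabla g_{l+1}(y)-\bar y^*)$ belongs to $\mathcal G$ and satisfies
$$t\le\|\xi_\theta\|\le Ct,\qquad\psi(\xi_\theta)=-2w=-2^{2-\alpha}t^\alpha . \tag{17}$$
Hence $e(r)\ge r^\alpha/C$ for small $r$.

**Step 2: the upper bound.** Let $\xi=(y,y^*-\bar y^*)\in\mathcal G$ have small norm $r$, and let $\lambda$ be a multiplier. Then $\sigma:=\sum_j\lambda_j=1+O(r)$. Some constraint is active, so $\eta=O(r^2)$. With $\hat\lambda:=\lambda/\sigma$, $v:=(s,w,0)$ and $z^*:=(\sigma-1)\bar y^*\in N_K(v)$ we get
$$\xi=(v,Q(\hat\lambda)v+z^*)+O(r^2).$$

Put $\varepsilon:=s_0^2s_a$. Feasibility and $H_{l+1}\le H_0$ give $h(v)\le-\eta$. Complementarity gives $\hat\lambda^TH(v)=-\eta-\hat\lambda_{l+1}\varepsilon$. Thus $\Delta(v,\hat\lambda)\le\hat\lambda_{l+1}\varepsilon$. By Lemma 3 it remains to prove $\varepsilon\le Cr^{2\alpha}$ when $\varepsilon>0$ and the last constraint is active.

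In this case $\chi_j\le\chi_{l+1}\le\varepsilon$ for all $j$. The numbers $X_j:=\max\{|s_j|,\sqrt\varepsilon\}$ therefore satisfy
$$X_0\le r,\qquad X_l=\sqrt\varepsilon,\qquad X_j^2\le2X_{j-1}X_{j+1}\quad(0<j<l).$$
So the sequence $j\mapsto\log X_j+\frac12j^2\log2$ is convex, and $X_a\le CX_0^{1-a/l}X_l^{a/l}$. Consequently
$$\varepsilon\le r^2X_a\le Cr^{3-a/l}\varepsilon^{a/(2l)},$$
which gives $\varepsilon\le Cr^{2(3l-a)/(2l-a)}=Cr^{2\alpha}$. ∎

**Remark 3.** Rationality fails for $C^3$ data. For any real $\alpha\in(3/2,2)$, take the two constraints $\eta\le0$ and $\eta+|s|^{2\alpha}-w^2\le0$ in $\mathbb R^3$, with $\bar y^*=(0,0,1)$. As in Step 2, the gap is at most $|s|^{2\alpha}$. Moreover $w^*=0$ on $T$, while $w^*=-2w$ occurs on the graph at $w=|s|^\alpha$, $\eta=0$. So $e(r)$ has the exact order $r^\alpha$.

## 6 Consequences for (MPEC)

Let $\Omega$ be the feasible set of (MPEC), let $\bar z=(\bar x,\bar y)\in\Omega$, and put $\bar y^*=-\phi(\bar z)$. For $z=(x,y)$ define
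$$P(z):=(y,-\phi(z),G(z)),\qquad D_0:=T\times T_{\mathbb R^p_-}(G(\bar z)),\qquad T^{\rm lin}:=\{u\mid\nabla P(\bar z)u\in D_0\}.$$
The point $\bar z$ is *B-stationary* if $-\nabla F(\bar z)\in\widehat N_\Omega(\bar z)$. We use the constraint qualification of [8, 12].

**Assumption 2.** We have $\widehat N_\Omega(\bar z)=(T^{\rm lin})^\circ$, and the system $\nabla P(\bar z)u\in D_0$ satisfies MSCQ at $u=0$.

It holds whenever $P(z)\in\operatorname{gph}\widehat N_\Gamma\times\mathbb R^p_-$ satisfies MSCQ at $\bar z$, see [8, Remark 1].

**Theorem 6.** *Let Assumption 1 hold, and let $\alpha\in[3/2,2]$ satisfy $e(r)=O(r^\alpha)$. The value $\alpha=3/2$ is always admissible. The value $\alpha=2$ is admissible if 2-MSCQ, and in particular if 2-nondegeneracy, holds in every nonzero critical direction.*

*(i) Under Assumption 2, the point $\bar z$ is B-stationary if and only if, for some $C$, it is a local minimizer of*
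$$F(z)+C\|z-\bar z\|^\alpha\quad\text{subject to }z\in\Omega .$$

*(ii) Suppose that for every $b\in\mathbb R^m$ the relation $(v,b-\nabla_y\phi(\bar z)v)\in T$ has a unique solution $v=S(b)$, and that $S$ is Lipschitz. Then all $(x,y)$ near $\bar z$ with $0\in\phi(x,y)+\widehat N_\Gamma(y)$ satisfy*
$$y=\bar y+S\big(-\nabla_x\phi(\bar z)(x-\bar x)\big)+O(\|x-\bar x\|^\alpha).$$

*Proof.* If $z$ is near $\bar z$ and solves the generalized equation, then $(y-\bar y,\phi(\bar z)-\phi(z))\in\mathcal G$. Since $\phi$ is of class $C^2$,
$$\operatorname{dist}\big((y-\bar y,-\nabla\phi(\bar z)(z-\bar z)),T\big)\le C\|z-\bar z\|^\alpha. \tag{18}$$

(i) The added term is $o(\|z-\bar z\|)$, so local minimality implies B-stationarity. Conversely, let $\bar z$ be B-stationary and let $z\in\Omega$ be near $\bar z$. By (18) and $G(z)-G(\bar z)\in T_{\mathbb R^p_-}(G(\bar z))$, the distance of $\nabla P(\bar z)(z-\bar z)$ to $D_0$ is $O(\|z-\bar z\|^\alpha)$. Assumption 2 gives $u\in T^{\rm lin}$ with $\|z-\bar z-u\|\le C\|z-\bar z\|^\alpha$, and it also gives $\nabla F(\bar z)^Tu\ge0$. Hence
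$$F(z)-F(\bar z)\ge\nabla F(\bar z)^T(z-\bar z-u)-C\|z-\bar z\|^2\ge-C\|z-\bar z\|^\alpha .$$

(ii) Let $(v,v^*)\in T$ attain the distance in (18). Then $v=S(v^*+\nabla_y\phi(\bar z)v)$. The argument of $S$ differs from $-\nabla_x\phi(\bar z)(x-\bar x)$ by $O(\|z-\bar z\|^\alpha)$. This proves the expansion with remainder $O(\|z-\bar z\|^\alpha)$. Since $S(0)=0$ and $\alpha>1$, that expansion implies $\|y-\bar y\|\le C\|x-\bar x\|$ near $\bar z$, and the claim follows. ∎

The hypothesis of (ii) holds if the $g_i$ are convex near $\bar y$ and $\nabla_y\phi(\bar z)$ is positive definite. In that case the argument of Lemma 1 applies to $T$ with $L=0$, so $T$ is monotone. It is maximal monotone because $\pi(T)=\mathbb R^m$, and $S$ is the inverse of a maximal, strongly monotone operator. In particular, (ii) covers the metric projection onto a set described by convex $C^3$ inequalities satisfying MSCQ.

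Both parts of Theorem 6 are sharp for every rational order below two.

**Example 2.** Let $\alpha\in\mathbb Q\cap[3/2,2)$, take $g$ from (16) and $\psi$ from the proof of Theorem 5, and consider
$$\min_{x,y}\ F(x,y):=\psi(y,\,x-y-\bar y^*)\quad\text{s.t.}\quad0\in y-x+\widehat N_\Gamma(y)$$
at $\bar z=(\bar y^*,0)$. The objective is linear. Locally, the constraint says that $y$ is the projection of $x$ onto the convex set obtained by intersecting $\Gamma$ with a small ball. Assumption 2 holds because $P$ is a linear isomorphism.

Since $\psi$ vanishes on $T$, the point $\bar z$ is B-stationary. By (17), there are feasible points $z\to\bar z$ with
$$F(z)\le F(\bar z)-\|z-\bar z\|^\alpha/C .$$
So the exponent in (i) cannot be increased. At the same points the distance in (18) is at least $\|x-\bar x\|^\alpha/C$, so the exponent in (ii) cannot be increased either.

We close by comparing Theorem 6 with what was known. By [18, Theorem 6.11], every B-stationary point minimizes some $C^1$ objective with the same gradient. For this reason B-stationarity is regarded as the best possible first-order condition [8]. Example 2 shows that for (MPEC) there may be no such objective of class $C^2$, even under MFCQ and convexity. Equivalently, a regular normal to the feasible set need not be a proximal normal, the kind of normal used in second-order theory, see e.g. [1]. Theorem 6 shows that a correction of order $3/2$ always suffices, and that under the hypotheses of [12] a quadratic one does.
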